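# Matching Worst-Case Bounds for Approximate Inference in Tree-Structured Collective Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheldon, Sun, Kumar and Dietterich (2013) proposed a convex relaxation of MAP inference as a substitute for the posterior mean in collective graphical models. We ask how much an efficient algorithm can improve on it in the worst case. Consider a tree with $N$ nodes, $L$ states per node, potentials in $[e^{-B},1]$, and a population of size $M\ge 2L$. Node counts are observed exactly, or with Poisson noise and at most $2M$ sightings per node. We prove that the relaxation has relative error $O(\sqrt{NL(B+\log M)/M})$. We also prove that error $c\sqrt{NLB/M}$ is NP-hard to achieve, for an absolute constant $c>0$, already in hidden Markov models. The lower bound requires that $N$ exceed a constant, that $N$ and $B$ be polynomially bounded in $L$, that $M\ge NLB$, and that $L$, $B$, $NB$ and $M/(LB)$ exceed stated polylogarithmic functions of $M$. In this range, unless P = NP, the relaxation is optimal among polynomial-time algorithms up to a constant factor, for both the posterior mean and the log-likelihood.

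## 1. Introduction

A *collective graphical model* (CGM) describes the contingency tables of a population whose members independently follow a graphical model (Sheldon & Dietterich, 2011). For example, each animal in a population may follow a hidden Markov model (HMM), while a survey records only how many animals produce each output at each time. To fit the model by EM, one needs the posterior mean of the unobserved edge tables.

Sheldon et al. (2013) showed that exact inference in CGMs is NP-hard on trees. They also introduced a convex relaxation of the MAP problem and found experimentally that its solution is very close to the posterior mean. These results concern different regimes. The hard instances have no more individuals than states, whereas the relaxation is designed for large populations. This leaves open how large the population must be, and whether another efficient method could be much more accurate at the same population size. We answer both questions in the worst case, for trees whose potentials lie in $[e^{-B},1]$.

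Our first contribution is a lower bound for large populations (Theorem 1). It is NP-hard to approximate the posterior mean, or the MAP tables, to relative error $c\sqrt{NLB/M}$. It is also NP-hard to approximate the log-likelihood to within $cNLB$. This holds for HMMs with exact or Poisson observations, when $N$ and $B$ are polynomially bounded in $L$ and the size conditions (2) hold. In particular, it holds with $N=L$, $B=\Theta(\log L)$ and $M=L^{100}$. The reduction passes the outcome of a hard problem on $O(L)$ individuals through a sequence of doubling constraints, until it determines the states of about $\sqrt{MNLB}$ individuals.

Our second contribution is a matching guarantee (Theorem 2). On every tree, with $M\ge2L$ and at most $2M$ sightings per node, the relaxation has relative error at most $2\sqrt{NL(B+\log M+4)/M}$. So, in the range of Theorem 1 and assuming P ≠ NP, the best worst-case relative error attainable in polynomial time is
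$$\Theta\big(\sqrt{NLB/M}\big),$$
and the relaxation attains it. In that range, vanishing error is achievable in polynomial time exactly when $M/(NLB)\to\infty$.

Our final contribution is an explicit example that needs no complexity assumption (Theorem 3). Under the same size conditions, the relaxation has error of this order on an HMM whose exactly observed counts all equal their prior expectations, rounded to the nearest integer.

## 2. Related Work

The closest work is Sheldon et al. (2013). Their reduction from 3-dimensional matching uses exact observations, zero potentials and $M\le L$. They expected that noise would not make inference easier. In our parameter range, the optimal worst-case error indeed has the same order in their two observation models.

Sun et al. (2015) and Vilnis et al. (2015) gave faster solvers for the relaxation. Haasler et al. (2019) and Singh et al. (2020) connected its exact-observation form to entropic optimal transport. The proof of Proposition 1 of Haasler et al. bounds the Stirling error for a single integer table by $O(L^2\log M)$. Theorem 2 instead concerns the sum over all tables, and its log-likelihood error is linear in $L$. Duan et al. (2026) prove concentration around the transport solution for two-way tables with given margins.

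Other methods aim to be more accurate than the relaxation. Liu et al. (2014) developed a Gaussian approximation, and Akagi et al. (2021) optimize the discrete MAP objective on paths by a difference-of-convex method. We know of no earlier lower bound for CGMs that matches an algorithmic guarantee as a function of population size. Jain et al. (2019) proved a result in a similar spirit for the mean-field free energy of Ising models.

Several of our tools are classical. Estimating permanents by matrix scaling and the van der Waerden bound is due to Linial et al. (2000), and Barvinok (2009) used such estimates for contingency tables. Passing from a probability estimate to closeness of one-individual marginals follows Csiszár (1984). Doubling constraints appear in the universality theorem of De Loera & Onn (2006), and Sullivant (2005) constructed contingency tables with exponentially large integrality gaps. Our constraints can all be violated at a finite cost in probability. The main work is to choose their sizes and strengths so that the whole sequence of doublings loses only a constant factor.

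## 3. Problem Statement

**Generative model.** Let $G=(V,E)$ be a tree with $N\ge2$ nodes. The individual model is
$$p(\mathbf x)=\frac1Z\prod_{(i,j)\in E}\phi_{ij}(x_i,x_j),\qquad \mathbf x\in[L]^N,\qquad e^{-B}\le\phi_{ij}\le1,$$
where $B$ is a positive integer. A population of $M$ independent individuals has node tables $\mathbf n_i$ and edge tables $\mathbf n=(\mathbf n_{ij})$. For each node $i$ in a set $U$ we observe a table $\mathbf y_i$, under one of two models:

- *Exact observations:* $y_i(s)=n_i(s)$.
- *Poisson observations:* $y_i(s)\sim\mathrm{Pois}(n_i(s))$, independently.

Throughout, each observed table has total at most $2M$, and exactly $M$ in the exact model. Multiplying all Poisson rates by a constant would not change the posterior, because every node table sums to $M$.

An *HMM instance* consists of a path of unobserved nodes, each with at most one observed leaf attached. Its potentials may vary along the path.

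**Inference problems.** We wish to compute the posterior mean $\bar{\mathbf n}=E[\mathbf n\mid\mathbf y]$, a MAP solution maximizing $p(\mathbf n\mid\mathbf y)$, and the log-likelihood $\log p(\mathbf y)$. As in Sheldon et al. (2013), the relative error of an estimate $\hat{\mathbf n}$ is
$$\operatorname{err}(\hat{\mathbf n},\mathbf n)=\frac{\|\hat{\mathbf n}-\mathbf n\|_1}{\|\mathbf n\|_1}=\frac{\|\hat{\mathbf n}-\mathbf n\|_1}{(N-1)M}.$$
Logarithms are natural.

**The convex relaxation.** Let $g$ be $\log p(\mathbf y\mid\cdot)$, extended to real node tables $\nu$. For Poisson observations,
$$g(\nu)=\sum_{i\in U}\sum_s\big(y_i(s)\log\nu_i(s)-\nu_i(s)-\log y_i(s)!\big).$$
For exact observations, $g(\nu)$ is $0$ if $\nu_i=\mathbf y_i$ for all $i\in U$, and $-\infty$ otherwise. For a distribution $q$ on $[L]^N$, with marginals $q_i$ and $q_{ij}$, put
$$F(q)=-M\,\mathrm{KL}(q\|p)+g\big((Mq_i)_{i\in U}\big).\tag{1}$$
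Let $q^*$ be the unique maximizer, and let $\mathbf n^*_{ij}=Mq^*_{ij}$.

On a tree, the largest entropy compatible with given edge marginals is their Bethe entropy. Maximizing $F$ is therefore a convex program in $O(NL^2)$ variables. With Poisson observations it is problem (8) of Sheldon et al. (2013), up to an additive constant.

## 4. Computational Complexity

Let $C$ be a sufficiently large absolute constant. Call $(N,L,B,M)$ *admissible* if
$$N\ge C,\qquad \min(L,B)\ge C\log M,\qquad NB\ge C\log^4M,\qquad M\ge LB\max(N,\log^3M).\tag{2}$$
This includes long chains with $B=\Theta(\log M)$, starting at $M=NLB$. It also includes a constant number of nodes with polylogarithmic $B$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $N,B,M$ be functions of $L$ that are computable in time $\mathrm{poly}(L)$, satisfy $N,B\le\mathrm{poly}(L)$, and are admissible for all large $L$. Fix either observation model. Unless P = NP, no deterministic algorithm running in time $\mathrm{poly}(L)$ performs any one of the following tasks on all HMM instances with these parameters and rational potentials of $O(B)$ bits:*

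1. *approximate the posterior mean to relative error $c\sqrt{NLB/M}$;*
2. *approximate some MAP solution to relative error $c\sqrt{NLB/M}$;*
3. *approximate $\log p(\mathbf y)$ to additive error $cNLB$.*

The theorem covers all algorithms polynomial in $N,L,B$ and $\log M$. When $M\le\mathrm{poly}(L)$, it also covers algorithms polynomial in $M$. We give the construction, then three probability estimates, and then the proof.

**The input graph.** Consider 3CNF formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. Feige (1998, Proposition 2.1.2) proved that, for some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which at most a $1-\gamma$ fraction of the clauses can be satisfied. We take $\gamma\le1/4$ to be rational.

Given a formula with $\ell$ clauses, form the standard graph $H$. It has a vertex for each literal occurrence, a triangle for each clause, and an edge between any two complementary occurrences. Its independence number $\alpha(H)$ is the largest number of simultaneously satisfiable clauses.

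The construction works for any graph $H$ with $3\ell$ vertices and all degrees between $1$ and $6$, and any admissible parameters with $13\ell\le L\le26\ell$. Such a graph has at most $9\ell$ edges, which can be split greedily into 11 matchings. Call $H$ *positive* if $\alpha(H)\ge\ell$ and *negative* if $\alpha(H)\le(1-\gamma)\ell$.

**Scales.** Fix $\kappa=\gamma^2/400000$. All estimates below assume that $C$ is large in terms of $\gamma$. Let $\Lambda$ be a positive integer with
$$\Lambda\le B/4,\qquad N\Lambda\ge(C/5)\log^4M.\tag{3}$$
The choice $\Lambda=\lfloor B/4\rfloor$ always qualifies. Put $W=N\Lambda\ell$, so that $W\le M$.

Let $d_k=2^k\ell$. Let $K$ be the largest integer with $d_K\le\kappa\sqrt{MW}$, and write $\delta=d_K$. Then $1\le K\le2\log M-1$, and
$$\tfrac12\kappa W\le\tfrac12\kappa\sqrt{MW}\le\delta\le\kappa\sqrt{MW}\le\kappa M.\tag{4}$$
Set $b_0=\ell$. For $1\le k\le K$, define
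$$\tau_k=\min(k,K+1-k)^2,\qquad b_k=d_k+\Big\lfloor\frac{\tau_kd_k^2}{\kappa W}\Big\rfloor,\qquad \lambda_k=\Big\lceil\frac{\Lambda\ell\,\tau_kb_k}{2d_k^2}\Big\rceil .$$
At stage $k$, the number $d_k$ will be the scale of the displacement, $b_k$ the expected count, and $\lambda_k$ the strength of the observations.

We have $\tau_k\le\log^2M$ and $\sum_k1/\tau_k\le4$. The second bound is what prevents losses from growing with the number of stages. Since $\tau_{k-1}\le4\tau_k$, the sequence $b_k$ is nondecreasing. The definitions give
$$\frac{d_k^2}{b_k}\le\frac{\kappa W}{\tau_k},\qquad \frac{4^{-k}b_k}{\lambda_k}\le\frac{2\ell}{\Lambda\tau_k},\qquad 2^{-k-1}\Lambda\le\lambda_k\le\Lambda.\tag{5}$$
For the last inequality, note that $\ell\tau_kb_k/d_k^2\le k^22^{-k}+\log^4M/(\kappa N\Lambda)\le2$. Finally, (4) gives
$$\sum_{k=1}^Kb_k\le2\delta+\frac{\delta^2}{\kappa W}\sum_{j\ge0}(j+1)^24^{-j}\le5\kappa M.\tag{6}$$

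**States.** Each hidden state $s$ has a mass $b(s)$. The states are:

- one state of mass $1/3$ for each vertex and each edge of $H$;
- three states $u_k,v_k,v'_k$, each of mass $b_k$, for $1\le k\le K$;
- one reservoir state, whose mass makes the total equal to $M$;
- padding states of mass $1$, to bring the number of states to $L$.

There is room because $3K+1\le\ell$. By (6), the reservoir has mass at least $M-15\kappa M-L\ge M/2$. Write $u_0$ for the set of all vertex states. Its total mass is $b_0$.

**Cells.** We use 14 partitions of the states, whose parts we call *cells*. Each of the 11 matchings gives one partition, with a cell $\{i,j,ij\}$ for every edge $ij$ in the matching. The other three partitions have, respectively, the cells
$$a_k=\{u_{k-1},v_k\},\qquad a'_k=\{u_{k-1},v'_k\},\qquad a''_k=\{v_k,v'_k,u_k\}\qquad(1\le k\le K).$$
Here $a_1$ and $a'_1$ contain all the vertex states. In each partition, the unlisted states form one further cell. We add empty cells so that each partition has $L$ cells.

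Let $m_a$ be the total mass of cell $a$. It is an integer, equal to $1$ for edge cells and at most $3b_k$ for the cells of stage $k$. Give cell $a$ the strength $\lambda_a=\Lambda$ if it is an edge cell, $\lambda_a=\lambda_k$ if it belongs to stage $k$, and $\lambda_a=1$ otherwise.

To see the purpose of the cells, suppose that every cell $a$ holds exactly $m_a$ individuals. The occupied vertex states then form an independent set, so $u_0$ has a deficit of at least $\gamma\ell$ when $H$ is negative. A deficit at $u_{k-1}$ forces an equal surplus at each of $v_k$ and $v'_k$, and hence twice the deficit at $u_k$. The deficit at $u_K$ is thus at least $\gamma\delta$.

**The reference model.** Let $R=\lfloor N/28\rfloor\ge N/30$ and $T=14R$. Take a hidden path of $N-T$ nodes, and attach an observed leaf to each of the first $T$. The leaves cycle through the 14 partitions in $R$ consecutive *rounds*. The values of a leaf are the cells of its partition.

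Define an individual model $Q$ as follows. The first hidden state has distribution $b/M$. Normally, each later hidden node copies its predecessor, and each leaf reports the cell containing its parent's state. However, each tree edge independently *slips* with probability $\varepsilon=e^{-B/4}/(MN)$, in which case the child takes a uniform value. The total number $J$ of slips in the population satisfies
$$E_Q\big[e^{BJ/4}\big]\le(1+\varepsilon e^{B/4})^{MN}\le e.\tag{7}$$

**The instance.** Use the transition and emission probabilities of $Q$ as potentials, absorbing $b/M$ into the first path edge.

- For exact observations, set $y_a=m_a$ at every leaf.
- For Poisson observations, set $y_a=\lambda_am_a$, and multiply each emission potential with output $a$ by $e^{-\lambda_a}$.

All potentials lie between $e^{-B/2}/(3M^3)\ge e^{-B}$ and $1$. Round each one up to a rational of $O(B)$ bits that is at most $1$, changing it by a factor of at most $e^{1/(MN)}$.

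We check that each Poisson table has total at most $2M$, that is, $\sum_a(\lambda_a-1)m_a\le M$. For a matching, this sum is at most $3\Lambda\ell/2$. For each of the other partitions, it is at most
$$\frac{3\Lambda\ell}2\sum_k\frac{\tau_kb_k^2}{d_k^2}\le3\Lambda\ell\sum_k\Big(\tau_k+\frac{\tau_k^3d_k^2}{\kappa^2W^2}\Big)\le6\Lambda\ell\log^3M+\frac{900M}N\le M.$$
Here we used (2), (4) and $\sum_{j\ge0}(j+1)^64^{-j}<300$.

**The posterior.** For Poisson observations, let $w$ be the product, over all leaves and their cells, of
$$w_a(n_a)=(n_a/m_a)^{\lambda_am_a}\,e^{-\lambda_a(n_a-m_a)},$$
where $n_a$ is the count of output $a$ at that leaf. For an empty cell this factor means $e^{-n_a}$. Each factor is at most $1$, with equality at $n_a=m_a$. For exact observations, let $w$ be the indicator that $n_a=m_a$ everywhere. This indicator is at most the Poisson weight.

Substituting the potentials shows that, for every event $\mathcal E$ concerning the population,
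$$p(\mathcal E,\mathbf y)=A\,\omega(\mathcal E),\qquad\text{where }\ \omega(\mathcal E)=E_Q\big[w\,e^{\xi}\,\mathbf 1_{\mathcal E}\big].\tag{8}$$
The function $\xi\in[0,1]$ accounts for rounding. The constant $A$ is $Z^{-M}$ for exact observations. For Poisson observations it is $Z^{-M}e^{-MT}\prod m_a^{y_a}e^{-y_a}/y_a!$, with the product over all leaves and cells. In both cases $\log A$ can be computed to within $1$ in polynomial time, by message passing and Stirling's formula.

For a hidden node $t$, let $\Delta_t=n_t(u_K)-b_K$. Define
$$\mathrm{Low}=\{\min_t\Delta_t\le-\gamma\delta/8\},\qquad\mathrm{High}=\{\max_t\Delta_t\ge-\gamma\delta/4\}.$$
Every population belongs to at least one of these events.

**Lemma 1.** *Some single value of $\mathbf n$ has weight $\omega\ge e^{-7\kappa W}$. If $H$ is positive, some single value has weight $\omega\ge e^{-\kappa^3W}$.*

*Proof.* Take an independent set $I$ of size $(1-\sigma)\ell$, where $\sigma=1$ for the first claim and $\sigma=0$ for the second. Define a table $z$ by placing one individual at each vertex of $I$, at each edge with no endpoint in $I$, and at each padding state. Set
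$$z(u_k)=b_k-\sigma d_k,\qquad z(v_k)=z(v'_k)=b_k+\sigma d_{k-1},$$
and place all remaining individuals in the reservoir. Each stage keeps its total, so the reservoir count differs from its mass by at most $12\ell$. Thus $z$ is a nonnegative integer table. Every cell $a$ holds exactly $m_a$ individuals.

By (5), the graph states, the reservoir and the stages together give
$$\sum_s\frac{(z(s)-b(s))^2}{b(s)}\le16\ell+\frac{288\ell^2}M+\frac{3\sigma}2\sum_k\frac{d_k^2}{b_k}\le17\ell+6\sigma\kappa W.$$
This sum is an upper bound on $M\,\mathrm{KL}(z/M\,\|\,b/M)$. By the method of types (Cover & Thomas, 2006, Section 11.1), the first hidden table equals $z$ with $Q$-probability at least $(M+1)^{-L}e^{-17\ell-6\sigma\kappa W}$.

Independently, there are no slips with probability at least $1-MN\varepsilon\ge1/e$. These two events determine $\mathbf n$ and give $w=1$. Finally, $1+L\log(M+1)+17\ell\le\kappa^3W$ by (3). □

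**Lemma 2.** *For every $H$, we have $\omega(\mathrm{Low})\le e^{-10\kappa^3W}$.*

*Proof.* Any two of the $\Delta_t$ differ by at most $J$. Hence Low implies $\Delta_1\le-\gamma\delta/16$ or $J\ge\gamma\delta/16$. Under $Q$, the count $n_1(u_K)$ is binomial with $M$ trials and mean $b_K$. Hoeffding's inequality, (7) and (4) give
$$Q(\mathrm{Low})\le e^{-\gamma^2\kappa^2W/512}+e^{1-B\gamma\kappa W/128}\le e^{-700\kappa^3W}+e^{1-10\kappa W}.$$
The claim follows because $we^\xi\le e$ and $W$ is large. □

**Lemma 3.** *If $H$ is negative, then $\omega(\mathrm{High})\le e^{2-10\kappa W}$.*

*Proof.* By (7), it suffices to prove that, on High, the Poisson weight satisfies
$$-\log w+BJ/4\ge10\kappa W.\tag{9}$$
If $J\ge\gamma\delta/4$, this follows from $w\le1$ and $BJ/4\ge B\gamma\kappa W/32$. We may therefore assume that $\Delta_t\ge-\gamma\delta/2$ for every $t$.

Fix a round, and let $z$ be the table of its first hidden node. Put
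$$\rho_a=\sum_{s\in a}z(s)-m_a,\qquad\zeta_k=z(u_k)-b_k\quad(0\le k\le K).$$
We first claim that
$$z(u_0)\le\alpha(H)+\sum_{\text{edge cells }a}\max(\rho_a,0).\tag{10}$$
As long as some edge $ij$ has at least two individuals on its endpoints, remove one of them. Each removal lowers $\sum_{ij}\max(z(i)+z(j)-1,0)$ by at least one, and this quantity starts no larger than the sum in (10). Since $H$ has no isolated vertices, the individuals that remain occupy distinct vertices of an independent set. This proves (10).

Next, $\rho_{a''_k}-\rho_{a_k}-\rho_{a'_k}=\zeta_k-2\zeta_{k-1}$, and so
$$\sum_{k=1}^K2^{-k}\big(\rho_{a''_k}-\rho_{a_k}-\rho_{a'_k}\big)=2^{-K}\zeta_K-\zeta_0.\tag{11}$$
Set $\theta_a=1$ on edge cells with $\rho_a>0$. Set $\theta_a=2^{-k}$ on $a''_k$, and $\theta_a=-2^{-k}$ on $a_k$ and $a'_k$. Set $\theta_a=0$ elsewhere. From (10) and (11),
$$\sum_a\theta_a\rho_a\ge(\zeta_0+\gamma\ell)+(2^{-K}\zeta_K-\zeta_0)\ge\gamma\ell/2.$$

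Let $J'$ count the slips on the 13 path edges and 14 leaf edges within the round. Each leaf table in the round is within $\ell_1$-distance $2J'$ of the table $(m_a+\rho_a)_a$. Since $|\theta_a|\le1$, the actual leaf counts satisfy
$$\sum_a\theta_a(n_a-m_a)\ge\gamma\ell/2-28J'.\tag{12}$$
Also, by (5),
$$\sum_a\frac{\theta_a^2m_a}{\lambda_a}\le\frac{9\ell}\Lambda+9\sum_k\frac{4^{-k}b_k}{\lambda_k}\le\frac{81\ell}\Lambda.\tag{13}$$

For $|x|\le1/2$ and $r\ge0$, minimizing over $r$ gives
$$r-1-\log r-x(r-1)\ge x+\log(1-x)\ge-x^2.$$
Let $\eta=\gamma/324$. For each cell with $\theta_a\ne0$, apply this inequality with $r=n_a/m_a$ and $x=\eta\Lambda\theta_a/\lambda_a$. By (5), $|x|\le2\eta\le1/2$. Multiplying by $\lambda_am_a$ gives
$$-\log w_a(n_a)\ge\eta\Lambda\,\theta_a(n_a-m_a)-\eta^2\Lambda^2\,\theta_a^2m_a/\lambda_a.$$
All other cells contribute nonnegatively. By (12) and (13), the contribution of the round to $-\log w$ is at least
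$$\eta\Lambda(\gamma\ell/2-28J')-81\eta^2\Lambda\ell\ \ge\ \frac{\gamma^2\Lambda\ell}{1296}-\frac{BJ'}4.$$
There are at least $N/30$ rounds, and they use disjoint tree edges. Summing gives $-\log w+BJ/4\ge\gamma^2W/38880$, which implies (9). □

*Proof of Theorem 1.* Given a formula with $\ell$ clauses, build the instance with $L=13\ell$ and $\Lambda=\lfloor B/4\rfloor$. This takes polynomial time, and $W\ge NLB/65$.

Orient the tree away from the first hidden node, so that every edge has a hidden parent. For any real edge tables $\hat{\mathbf n}$, let $\Psi(\hat{\mathbf n})$ be the average, over edges, of the row sum for parent state $u_K$, minus $b_K$. The map $\Psi$ is affine, and
$$|\Psi(\hat{\mathbf n})-\Psi(\mathbf n)|\le M\operatorname{err}(\hat{\mathbf n},\mathbf n).\tag{14}$$
On the tables of an actual population, $\Psi$ is a weighted average of the $\Delta_t$.

If $H$ is positive, Lemmas 1 and 2 give $p(\mathrm{Low}\mid\mathbf y)\le e^{-9\kappa^3W}$. If $H$ is negative, Lemmas 1 and 3 give $p(\mathrm{High}\mid\mathbf y)\le e^{2-3\kappa W}$. Both bounds are below $1/(2M)$, and $|\Delta_t|\le M$. Hence
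$$\Psi(\bar{\mathbf n})\ge-\frac{\gamma\delta}8-1\ \text{ if $H$ is positive},\qquad\Psi(\bar{\mathbf n})\le-\frac{\gamma\delta}4+1\ \text{ if $H$ is negative}.\tag{15}$$
In each case the unlikely event has less weight than the single value of $\mathbf n$ in Lemma 1. It therefore contains no MAP solution, so every MAP solution also satisfies (15).

An estimate of either object with relative error at most $\gamma\delta/(20M)$ now decides between the two cases: compare its value of $\Psi$ with $-3\gamma\delta/16$. By (4), this tolerance is at least a constant times $\sqrt{NLB/M}$. This proves the first two claims.

For the third, Lemma 1 gives $\log p(\mathbf y)-\log A\ge-\kappa^3W$ when $H$ is positive. When $H$ is negative,
$$\log p(\mathbf y)-\log A\le\log\big(\omega(\mathrm{Low})+\omega(\mathrm{High})\big)\le-9\kappa^3W.$$
An estimate with additive error $3\kappa^3W$ distinguishes these cases. □

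## 5. Approximate MAP Inference

We now show that the relaxation meets the lower bounds for the posterior mean and the log-likelihood. Admissibility is not needed here.

**Theorem 2.** *Consider any tree with potentials in $[e^{-B},1]$ and $M\ge2L$. Let the observations be exact, or Poisson with total at most $2M$ per node. Put $\Gamma=2NL(B+\log M+4)$. Then*
$$F(q^*)-\Gamma\le\log p(\mathbf y)\le F(q^*),$$
*and $\|\mathbf n^*_{ij}-\bar{\mathbf n}_{ij}\|_1\le\sqrt{2\Gamma M}$ for every edge. In particular,*
$$\operatorname{err}(\mathbf n^*,\bar{\mathbf n})\le2\sqrt{NL(B+\log M+4)/M}.$$

We use two published results. Every positive square matrix can be made doubly stochastic by positive row and column scalings (Sinkhorn, 1964). Every doubly stochastic $M\times M$ matrix has permanent at least $M!/M^M$ (Egorychev, 1981; Falikman, 1981).

*Proof.* Write $q=q^*$, and let $S$ denote entropy. We begin with the lower bound on $\log p(\mathbf y)$.

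Choose integer node tables $\mathbf r_i$ with total $M$ such that $\mathbf r_i\ge(M-L)q_i$ entrywise. This is possible by rounding up and then distributing the remainder. At exactly observed nodes, take $\mathbf r_i=\mathbf y_i=Mq_i$. Since $\log\frac M{M-L}\le2L/M$, both observation models satisfy
$$g(\mathbf r)\ge g\big((Mq_i)_{i\in U}\big)-4NL.\tag{16}$$

Let $\Phi_{ij}$ be the $M\times M$ matrix obtained from $\phi_{ij}$ by repeating row $s$ exactly $r_i(s)$ times and column $s'$ exactly $r_j(s')$ times. Fix any assignment of the individuals' states at $i$ with table $\mathbf r_i$. The average of $\prod_m\phi_{ij}(x_i^{(m)},x_j^{(m)})$ over assignments at $j$ with table $\mathbf r_j$ is then $\operatorname{per}(\Phi_{ij})/M!$. Eliminating leaves one at a time gives
$$p(\mathbf n_i=\mathbf r_i\ \text{for all }i)=Z^{-M}\prod_{i\in V}\binom M{\mathbf r_i}\prod_{(i,j)\in E}\frac{\operatorname{per}(\Phi_{ij})}{M!}.\tag{17}$$

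For a node, the method of types and concavity of entropy give
$$\log\binom M{\mathbf r_i}\ge MS(\mathbf r_i/M)-L\log(M+1)\ge(M-L)S(q_i)-L\log(M+1)\ge MS(q_i)-2L\log M.\tag{18}$$

For an edge, scale $\Phi_{ij}$ to be doubly stochastic. Equal rows receive equal factors, as do equal columns. The scaled entries can thus be written as $D(s,s')/M$, where
$$D(s,s')=\phi_{ij}(s,s')e^{-f(s)-h(s')}$$
and $f,h$ are defined on the supports of $\mathbf r_i,\mathbf r_j$. These contain the supports of $q_i,q_j$. The row sums give
$$e^{f(s)}=\frac1M\sum_{s'}r_j(s')\phi_{ij}(s,s')e^{-h(s')},$$
so $\max f-\min f\le B$. The same holds for $h$.

The vectors $\mathbf r_i-(M-L)q_i$ and $Lq_i$ are nonnegative and both have total $L$. Hence $\langle\mathbf r_i,f\rangle\ge M\langle q_i,f\rangle-LB$, and likewise at $j$. The permanent bound yields
$$\log\frac{\operatorname{per}(\Phi_{ij})}{M!}\ge\langle\mathbf r_i,f\rangle+\langle\mathbf r_j,h\rangle\ge M\big(\langle q_i,f\rangle+\langle q_j,h\rangle\big)-2LB.$$
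Let $I_{ij}$ be the mutual information under $q_{ij}$. By Jensen's inequality and the identity $\sum_{s,s'}r_i(s)r_j(s')D(s,s')=M^2$,
$$E_q[\log D]-I_{ij}\le\log\sum_{s,s'}q_i(s)q_j(s')D(s,s')\le2\log\frac M{M-L}\le\frac{4L}M.$$
Combining the last two displays gives
$$\log\frac{\operatorname{per}(\Phi_{ij})}{M!}\ge M\big(E_q[\log\phi_{ij}]-I_{ij}\big)-2LB-4L.\tag{19}$$
On a tree, $S(q)\le\sum_iS(q_i)-\sum_{(i,j)}I_{ij}$. Therefore (16)–(19) imply $\log p(\mathbf y)\ge F(q^*)-\Gamma$.

For the other direction, let $P$ be the posterior law of the whole population, and let $\bar q$ be the posterior law of one individual. By exchangeability, $\bar{\mathbf n}_{ij}=M\bar q_{ij}$. Bayes' rule, subadditivity of entropy and concavity of $g$ give
$$\log p(\mathbf y)=-\mathrm{KL}(P\|p^{\otimes M})+E_P[g]\le F(\bar q)\le F(q^*).$$
In particular, $F(q^*)-F(\bar q)\le\Gamma$.

It remains to turn this into a distance. For any $q'$ with $F(q')>-\infty$ and any $0<t<1$, put $q^t=tq'+(1-t)q^*$. Expanding the relative entropies and using concavity of $g$,
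$$F(q^*)\ge F(q^t)\ge tF(q')+(1-t)F(q^*)+Mt\,\mathrm{KL}(q'\|q^t).$$
Apply Pinsker's inequality, divide by $t$, and let $t\to0$. This gives
$$F(q^*)-F(q')\ge\tfrac M2\|q'-q^*\|_1^2.\tag{20}$$
Thus $\|\bar q-q^*\|_1\le\sqrt{2\Gamma/M}$. Taking edge marginals completes the proof. □

**Running time.** By (20), any solution within $\Gamma$ of the optimal value satisfies the error bound with twice the constant. In the Poisson model we may restrict all node counts to be at least $1$. Indeed, mixing $q^*$ with weight $L/M$ of the uniform distribution achieves this and loses at most $NL(B+4)\le\Gamma/2$. In both models we then maximize a concave function of magnitude $\mathrm{poly}(N,L,B,M)$ over an explicit polytope. The ellipsoid method reaches the required accuracy in time polynomial in the input length, with $M$ written in binary (Grötschel et al., 1988).

Admissibility implies $B\ge\log M$, so Theorems 1 and 2 match up to absolute constants.

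## 6. Worst-Case Evaluation

One might hope that the relaxation does much better when the data agree with the model's expected counts. The construction of Section 4 gives an explicit counterexample. Call the data *centered* if every observed count is the nearest integer to its prior expectation.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for all admissible $(N,L,B,M)$.*

1. *For each observation model, some HMM instance has $\operatorname{err}(\mathbf n^*,\bar{\mathbf n})\ge c\sqrt{NLB/M}$. For exact observations, its data are centered.*
2. *If also $N\ge C\log^4M$, some HMM instance with centered Poisson data has $\operatorname{err}(\mathbf n^*,\bar{\mathbf n})\ge c\sqrt{NL/M}$.*

*Proof.* Choose $\ell\in[L/26,L/13]$ divisible by four. Let $H$ consist of $3\ell/4$ disjoint copies of $K_4$, so that $H$ is negative. Take $\Lambda=\lfloor B/4\rfloor$ for the first claim and $\Lambda=1$ for the second. Omit the rounding of the potentials, so that $\xi=0$.

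The substitution that gave (8) also gives
$$F(q)=\log A-M\,\mathrm{KL}(q\|Q)+\log w\big((Mq_i)_{i\in U}\big).$$
Let $Q^0$ be the reference model without slips. Its expected leaf counts are exactly the $m_a$, so the last term vanishes at $Q^0$. That term is nonpositive everywhere. Since $Q\ge(1-\varepsilon)^NQ^0$, optimality of $q^*$ gives
$$M\,\mathrm{KL}(q^*\|Q)\le M\,\mathrm{KL}(Q^0\|Q)\le-MN\log(1-\varepsilon)\le1.$$
By Pinsker's inequality, $q^*$ and $Q^0$ differ by at most $\sqrt{2/M}$ on every event. Hence $\Psi(\mathbf n^*)\ge-\sqrt{2M}$.

On the other hand, Lemmas 1 and 3 give $\Psi(\bar{\mathbf n})\le-\gamma\delta/4+1$, exactly as in (15). Since $W$ is large, (14) and (4) imply
$$\operatorname{err}(\mathbf n^*,\bar{\mathbf n})\ge\frac{\gamma\delta}{8M}\ge\frac{\gamma\kappa}{16}\sqrt{\frac{N\Lambda L}{26M}}.$$

Finally, suppose that the observations are exact or that $\Lambda=1$. Then $p=Q$ and $y_a=m_a$. Every expected leaf count is within $MN\varepsilon<1/2$ of $m_a$, so the data are centered. □

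The prior standard deviation of any count is at most $\sqrt M/2$. In the first example, the relaxation therefore misses the posterior mean of a hidden count by $\Omega(\sqrt{NLB})$ prior standard deviations.

## 7. Conclusion

We determined the worst-case accuracy of polynomial-time inference in tree-structured CGMs, for the parameter range of Theorem 1 and assuming P ≠ NP. The optimal relative error for the posterior mean is $\Theta(\sqrt{NLB/M})$, and the optimal additive error for the log-likelihood is $\Theta(NLB)$. The relaxation of Sheldon et al. (2013) attains both, so its worst-case accuracy in this range can be improved by at most a constant factor. For the MAP tables we proved only the lower bound.

The constants in the lower bounds are very small, and we have not optimized them. The hard instances use unobserved nodes and specially chosen data, so they do not conflict with the accuracy reported for simulated bird migration. Our results do not determine the optimal error for chains observed at every node, or for data drawn from the model itself.

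## References

Akagi, Y., Marumo, N., Kim, H., Kurashima, T., and Toda, H. Non-approximate inference for collective graphical models on path graphs via discrete difference of convex algorithm. *NeurIPS*, 2021.

Barvinok, A. Asymptotic estimates for the number of contingency tables, integer flows, and volumes of transportation polytopes. *International Mathematics Research Notices*, 2009.

Cover, T. M. and Thomas, J. A. *Elements of Information Theory*. Second edition, Wiley, 2006.

Csiszár, I. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12(3), 1984.

De Loera, J. A. and Onn, S. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17(3), 2006.

Duan, D., Lyu, H., and Powell, W. Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616, 2026.

Egorychev, G. P. The solution of van der Waerden's problem for permanents. *Advances in Mathematics*, 42(3), 1981.

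Falikman, D. I. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Mathematical Notes*, 29(6), 1981.

Feige, U. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Haasler, I., Ringh, A., Chen, Y., and Karlsson, J. Estimating ensemble flows on a hidden Markov chain. arXiv:1905.09119, 2019.

Jain, V., Koehler, F., and Risteski, A. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *STOC*, 2019.

Linial, N., Samorodnitsky, A., and Wigderson, A. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica*, 20(4), 2000.

Liu, L.-P., Sheldon, D., and Dietterich, T. G. Gaussian approximation of collective graphical models. *ICML*, 2014.

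Sheldon, D. and Dietterich, T. G. Collective graphical models. *NIPS*, 2011.

Sheldon, D., Sun, T., Kumar, A., and Dietterich, T. G. Approximate inference in collective graphical models. *ICML*, 2013.

Singh, R., Haasler, I., Zhang, Q., Karlsson, J., and Chen, Y. Inference with aggregate data: an optimal transport approach. arXiv:2003.13933, 2020.

Sinkhorn, R. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics*, 35(2), 1964.

Sullivant, S. Small contingency tables with large gaps. *SIAM Journal on Discrete Mathematics*, 18(4), 2005.

Sun, T., Sheldon, D., and Kumar, A. Message passing for collective graphical models. *ICML*, 2015.

Vilnis, L., Belanger, D., Sheldon, D., and McCallum, A. Bethe projections for non-local inference. *UAI*, 2015.
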